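# A Phase Transition for Estimating Various Treatment Effects with Unknown Confounders in an Ising Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of counterfactual distributions, and hence of average, quantile and distributional treatment effects, when the potential outcomes depend in an arbitrary way on an unknown set of at most $k$ out of $p$ binary covariates. Treatment is ignorable given this set, and overlap is required on this set only. Within each treatment arm, the covariates follow an unknown Ising model with degree at most $d\ge3$, interactions of size at most $J$, and bounded main effects.

We prove that the worst-case sample size changes abruptly at $(d-1)\tanh J=1$. Below this threshold, one weighted empirical distribution function per arm has uniform error of order $\sqrt{k\log p/n}$, which is minimax optimal for large $p$ and $k\le p^{1-\varepsilon}$. At the threshold, a sample size polynomial in $p$ suffices. Above it, every estimator needs a sample size exponential in $k$, even if the networks and the propensity score are known. Revealing the set reduces the requirement to a polynomial in $p$. The upper bound $\sqrt{k\log p/n}$ also holds for well-conditioned Gaussian networks of bounded degree. The estimator uses exhaustive search and is not computationally efficient.

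**Short title:** A Phase Transition in Confounder Selection

## 1. Introduction

Many causal questions compare a feature of the outcome distribution under treatment with the same feature under control. Examples are the average treatment effect (ATE), the quantile treatment effect (QTE) and the distributional treatment effect (DTE). Wu and Chen (2025) handle these together. They estimate each counterfactual cumulative distribution function (CDF) by inverse probability weighting (IPW), after selecting covariates and their pairwise network by a penalized regression of the outcome. They also raise the question of how a network among the confounders affects the estimation of treatment effects.

Selection matters because overlap on all covariates is very restrictive in high dimensions (D'Amour et al., 2021). Covariates that predict only the treatment should be left out of the weights. Existing guarantees for doing so rely on recovering the relevant covariates from a working outcome model (Shortreed and Ertefaie, 2017; Wu and Chen, 2025). A mean regression, however, can miss a covariate that changes only the spread of the outcome and so confounds the QTE. Methods that tolerate selection mistakes typically assume overlap on all covariates, together with a sparse model for at least one nuisance function (Belloni et al., 2017; Athey et al., 2018; Wang and Shah, 2020). Without structure, $k$ binary confounders require at least order $2^k/k$ observations even when they are known (Zeng et al., 2024).

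We ask whether the network itself can replace the outcome model. Suppose that the outcome depends arbitrarily on at most $k$ unknown covariates, that ignorability and overlap hold for these, and that each arm has an Ising network with degree at most $d\ge3$, interactions at most $J$ and bounded main effects. Put $\lambda=(d-1)\tanh J$. For large $k$, the worst-case sample size needed for a small fixed accuracy is as follows.

| Regime | Sample size |
|---|---|
| $\lambda<1$ | $O(k\log p)$, which is sharp for $k\le p^{1-\varepsilon}$ |
| $\lambda=1$ | at most polynomial in $p$ |
| $\lambda>1$ | between $e^{ck}$ and $e^{Ck}\log p$ |
| any $\lambda$, confounders known | $O(kp^2\log p)$ |

The value $\lambda=1$ is the uniqueness threshold of the Ising model on the $d$-regular tree. It is known to govern sampling and approximate counting (Mossel and Sly, 2013; Sly and Sun, 2014). Here it is a limit on information. It is not caused by any difficulty in learning the network, which is possible on both sides (Bresler et al., 2013). To our knowledge, no such threshold was previously known for confounder selection.

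The closest statistical work is that of Dong and Ma (2022). They prove population inequalities for extrapolating sums of arbitrary functions of known, disjoint blocks of variables under marginal overlap. Chandrasekaran and Klivans (2025) learn functions of few variables under smoothed Markov random fields, a task whose sample size is necessarily exponential in the number of relevant variables. Our estimator learns neither the outcome regression nor the set of confounders. For every *pair* of candidate sets it builds weights that are valid if either set is correct, and it then compares the resulting estimates.

Several tools are borrowed. The comparison follows Lepski (1991) and Birgé (2006), and resembles change-in-estimate selection (Loh and Vansteelandt, 2021). The weights use the two-marginal geometry of Bickel et al. (1991). For $\lambda<1$, the variance inequality we need is a case of block factorization (Blanca et al., 2021). We prove it directly, including the critical case, with ideas from Weitz (2006), Chen and Eldan (2022) and Chen et al. (2024, 2026). The exponential lower bound exploits phase coexistence on random graphs, as in Gerschenfeld and Montanari (2007).

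Section 2 sets up the model. Section 3 presents the estimator and the theorems, and Section 4 concludes. Proofs are in the Supporting Information.

## 2. Preliminaries and Model Setup

### 2.1 Causal Effects and Propensity Score

Let $X=(X_1,\dots,X_p)$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y^{(a)}$ a real potential outcome with CDF $F^{(a)}$. A functional $T$ defines the effect $T(F^{(1)})-T(F^{(0)})$. The mean gives the ATE $\tau$, the $q$th quantile gives the QTE $\Xi(q)$, and evaluation at $y$ gives the DTE $\Delta(y)$.

Throughout, $p\ge2$ and $1\le k\le p$. Let $\mathcal S$ be the family of subsets of $\{1,\dots,p\}$ with at most $k$ elements, and put $\pi_{a,S}=P(A=a\mid X_S)$. We use the following conditions.

**(C1)** We observe $n\ge2$ independent copies of $(Y,A,X)$, where $Y=Y^{(A)}$.

**(C2)** For some unknown $S_0\in\mathcal S$ and each $a$, $Y^{(a)}$ is independent of $(A,X)$ given $X_{S_0}$.

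**(C3)** For the same set, $E(1/\pi_{a,S_0})\le K$ for each $a$, where $K>2$ is fixed.

Condition (C2) combines ignorability with the premise that only some covariates inform the outcome. It leaves the law of $Y^{(a)}$ given $X_{S_0}$ unrestricted. Condition (C3) bounds the variance of the IPW estimator that an oracle would use.

### 2.2 Network Structure in Covariates

Fix $d\ge3$ and $J,b>0$. Let $\mathcal I$ be the class of laws on $\{-1,1\}^p$ of the form

$$Q(x)\propto\exp\Big(\sum_v\beta_vx_v+\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad|\beta_v|\le b,\quad|\theta_{uv}|\le J,$$

whose graph $\{uv:\theta_{uv}\ne0\}$ has maximum degree at most $d$. Write $Q_a$ for the law of $X$ given $A=a$.

**(C4)** Both $Q_0$ and $Q_1$ belong to $\mathcal I$. Their graphs and coefficients are unknown and may differ.

Wu and Chen (2025) place the graphical model on the marginal law of $X$, whereas we place it within each arm. By Bayes' rule, the full propensity score then has their logistic form with main effects and edge terms. It need not be sparse, and its inverse can have an expectation exponential in $p$. The reduced score $\pi_{a,S_0}$ generally contains interactions of all orders.

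We measure error by $\mathrm{Err}=\max_a\|\widehat F^{(a)}-F^{(a)}\|_\infty$. The minimax error is

$$R_n=\inf\Big\{r:\text{some estimator has }P(\mathrm{Err}>r)\le\tfrac14\text{ under every law satisfying (C1)–(C4)}\Big\}.$$

The relevant feature of a covariate law $Q$ is its *separation constant* $\kappa(Q)$. This is the smallest $\kappa\ge1$ such that

$$E_Q\operatorname{Var}_Q(g\mid X_{S\cap S'})\le\kappa^2E_Q(g-g')^2\tag{1}$$

for all $S,S'\in\mathcal S$ and all square-integrable $g=g(X_S)$ and $g'=g'(X_{S'})$. When $\kappa$ is small, two sets can explain the same outcome only if their intersection nearly explains it too.

## 3. Methodology

We use two subsamples of size $m=\lfloor n/2\rfloor$ and a tuning parameter $h\in(0,1]$.

### 3.1 Network Construction

The first subsample gives a fitted law $\widehat P$ of $(A,X)$. We estimate $P(A=a)$ by the sample proportion. Under (C4), we choose $\widehat Q_a\in\mathcal I$ to minimize the largest difference between fitted and empirical cell probabilities in arm $a$, over all marginal tables of at most $2d+1$ variables. The remaining steps apply to any fitted law, including one with continuous covariates.

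### 3.2 Estimation of Weights for Pairs of Sets

Fix an arm $a$. Define the measure $M(dx)=P(A=a,X\in dx)$ and the weight $w_S=1/\pi_{a,S}$, and let $\widehat M$ and $\widehat w_S$ be their fitted versions. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\widehat M)$ and $L^2(\widehat M)$, and $\widehat E_S$ for conditional expectation given $X_S$ under $\widehat Q_a$.

Adjusting for $S\cup S'$ would be valid if either set were correct. However, two sets can each have perfect overlap while their union has almost none. We therefore ask only for a weight with the right conditional mean on each set separately:

$$\rho(S,S')=\min_{f=f(X_{S\cup S'})}\Big\{h\|f\|_2+\max_{U\in\{S,S'\}}\|\widehat E_Uf-\widehat w_U\|_1\Big\}.\tag{2}$$

The objective is convex, continuous and coercive on $L^2$, so a minimizer exists. Fix one minimizer $f$ for each unordered pair, and clip it at $\pm\|f\|_2/h$ to obtain $\widetilde f_{S,S'}$.

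### 3.3 Variable Selection and Estimation of IPW-CDFs

On the second subsample, compute

$$\widehat F_{S,S'}(y)=\frac1m\sum_{i=m+1}^{2m}I(A_i=a)\,\widetilde f_{S,S'}(X_i)\,I(Y_i\le y).$$

Let $\mathcal B_S$ be the collection of CDFs $F$ such that

$$\|F-\widehat F_{S,S'}\|_\infty\le30\rho(S,S')\quad\text{for every }S'\in\mathcal S.\tag{3}$$

Among the sets with $\mathcal B_S\ne\emptyset$, choose $\widehat S$ to minimize $\rho(S,S)$, and take $\widehat F^{(a)}\in\mathcal B_{\widehat S}$. Thus we keep the set with the best overlap among those that no competitor refutes.

Appendix C shows that $\widehat F^{(a)}$ can be taken to be an empirical CDF with nonnegative weights. Every effect is then estimated by $T(\widehat F^{(1)})-T(\widehat F^{(0)})$. If a step is undefined, or a prescribed value of $h$ exceeds one, we return an arbitrary CDF.

### 3.4 Theoretical Results

The first result is an oracle inequality that needs neither (C3) nor (C4). Let $H$ be the $L^2$ distance between square roots of densities, and let $P_{A,U}$ be the law of $(A,X_U)$. Overlap on $S_0$ enters through

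$$\omega_a(h)=\inf_{f=f(X_{S_0})}\big\{h\|f\|_{L^2(M)}+\|f-w_{S_0}\|_{L^1(M)}\big\}.$$

**Theorem 3.1.** *Assume (C1) and (C2), and condition on the first subsample. Suppose that the true and fitted laws of $(A,X)$ have positive densities with respect to a common product measure, that $m^{-1/2}\le h\le1$, and that*

$$H(\widehat P_{A,U},P_{A,U})\le h\quad\text{whenever }|U|\le2k.\tag{4}$$

*Then, with probability at least $1-(p+1)^ke^{-mh^2}$,*

$$\|\widehat F^{(a)}-F^{(a)}\|_\infty\le1440\,\kappa(\widehat Q_a)\,\omega_a(h).$$

Under (C3), the choice $f=w_{S_0}$ gives $\omega_a(h)\le\sqrt K\,h$.

The next two theorems give the phase transition. Recall that $\lambda=(d-1)\tanh J$. Constants are positive and depend only on $d,J,b,K$ unless stated otherwise.

**Theorem 3.2.** *Assume (C1)–(C4) and $\lambda<1$.*

*(i) Let $0<\delta\le1/4$ and $h=C_0\sqrt{k\log(p/\delta)/n}$ for a sufficiently large constant $C_0$. With probability at least $1-\delta$,*

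$$\mathrm{Err}\le C\sqrt{\frac{k\log(p/\delta)}n}.$$

*(ii) For each $\varepsilon\in(0,1)$ there are constants $c_\varepsilon$ and $p_\varepsilon$ such that, if $p\ge p_\varepsilon$ and $k\le p^{1-\varepsilon}$,*

$$R_n\ge c_\varepsilon\min\Big\{1,\sqrt{\frac{k\log p}n}\Big\}.$$

**Theorem 3.3.** *Assume (C1)–(C4).*

*(i) If $\lambda=1$, then $R_n\le p^C/\sqrt n$.*

*(ii) If $\lambda>1$, there are constants $c$ and $k_0$ such that*

$$R_n\ge c\quad\text{whenever }k\ge k_0\text{ and }n\le e^{ck}.$$

*This holds even if the law of $(A,X)$ is known, $S_0$ is one of two known sets, $\pi_{a,S_0}\in[1/3,2/3]$, and the union of the two graphs has degree at most $d$.*

*(iii) For every $\lambda$, $R_n\le e^{Ck}\sqrt{\log p/n}$. If $S_0$ is given to the estimator, the minimax error is at most $Cp\sqrt{k\log p/n}$.*

In particular, when the number of confounders is unrestricted ($k=p$), every fixed accuracy is attainable from a sample of size polynomial in $p$ if and only if $\lambda\le1$. By part (iii), the exponential cost above the threshold is the cost of selection.

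Theorem 3.2(i) cannot come from consistent selection. If the covariates are independent fair signs and the outcome is a random Boolean function of $k$ of them, the data carry essentially no information about $S_0$ until two subjects agree on all $k$. That takes about $2^{k/2}$ observations.

For Gaussian networks, a bound on the spectrum takes the place of the condition $\lambda<1$.

**Theorem 3.4.** *Assume (C1)–(C3). Suppose that each $Q_a$ is Gaussian with mean in $[-b,b]^p$, and that its precision matrix has spectrum in $[1/\Lambda,\Lambda]$ and at most $d$ nonzero off-diagonal entries per row. With the Gaussian fit in Appendix E, the conclusion of Theorem 3.2(i) holds with constants depending on $d,\Lambda,b,K$.*

In the following examples, $r$ denotes any of the above upper bounds on $\mathrm{Err}$. The laws used for the lower bounds have counterfactual densities between $1/2$ and $3/2$ on $[0,1]$, so these bounds do not come from irregular outcomes.

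**Example 1 (Average Treatment Effect).** For outcomes in $[0,1]$, we have $|\widehat\tau-\tau|\le2r$. The lower bounds in Theorems 3.2(ii) and 3.3(ii) hold for estimating $\tau$ alone.

**Example 2 (Quantile Treatment Effect).** Suppose that both counterfactual densities are at least $f_0>0$ within distance $s_0$ of their $q$th quantiles. If $r<f_0s_0$, then $|\widehat\Xi(q)-\Xi(q)|\le2r/f_0$. Both lower bounds hold for each fixed $q\in(0,1)$, with constants depending on $q$.

**Example 3 (Distributional Treatment Effect).** We have $\sup_y|\widehat\Delta(y)-\Delta(y)|\le2r$, which gives a finite-sample simultaneous confidence band. Both lower bounds hold for each fixed $y\in(0,1)$, with constants depending on $y$.

## 4. Summary

In the Ising model (C1)–(C4), the network determines whether treatment effects can be estimated from a moderate sample without an outcome model. Below the uniqueness threshold, order $k\log p$ observations suffice for both counterfactual distributions. Above it, two disjoint groups of covariates can carry the same signal among the treated and different signals among the controls. Deciding which group drives the outcome then takes exponentially many observations.

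The results have limits. They require a correct model for the covariates and known bounds on its parameters and on $k$. The lower bounds concern the worst case over the class, and the constants in the upper bounds are conservative. We have not determined the optimal exponent at $\lambda=1$, nor whether the rate for $\lambda<1$ is attainable in polynomial time.

---

# Supporting Information

## A. Regularity Conditions and Standard Facts

We write $Qg$ for $E_Qg$. By Jensen's inequality, (C3) implies $P(A=a)\ge1/K$. Under any law in $\mathcal I$, each value of a coordinate has conditional probability at least $\zeta=(1+e^{2(b+dJ)})^{-1}$ given the others. Hence every cell of a table of $j$ variables has probability at least $\zeta^j$.

We use two published results.

**(A1)** (Bousquet, 2002.) Let $Z$ be the supremum of the absolute centered sample means of a countable class of functions, based on $m$ independent and identically distributed observations. Suppose that the centered functions are bounded by $B$ and have variance at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,

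$$Z\le2EZ+\sigma\sqrt{2x/m}+4Bx/(3m).$$

**(A2)** (Kolmogorov and Rozanov, 1960.) For two jointly Gaussian vectors, the maximal correlation between square-integrable functions of each equals the maximal correlation between linear functions of each.

## B. Some Lemmas

Put $D=\min\{p,2/(1-\lambda)\}$ if $\lambda<1$, and $D=p$ otherwise.

**Lemma B.1 (Coupling).** *Let $Q\in\mathcal I$ be conditioned on the values of any set of coordinates, and let $v$ be another coordinate. The laws given $X_v=1$ and given $X_v=-1$ have a coupling with expected Hamming distance at most $D$.*

**Proof.** The bound $p$ is trivial, so let $\lambda<1$. Conditioning deletes vertices and changes main effects. For an induced subgraph $\Gamma$ with its interactions, let $W(\Gamma,v)$ be the optimal expected distance, maximized over all real main effects.

The two conditional laws on $\Gamma-v$ differ only in the main effects $\beta_u\pm\theta_{uv}$ at the neighbors $u$ of $v$. Change these one at a time. Two successive laws have the same conditional distribution given $X_u$. For some real $z$, their probabilities of $X_u=1$ differ by

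$$\tfrac12|\tanh(z+\theta_{uv})-\tanh(z-\theta_{uv})|\le\tanh J.$$

The triangle inequality for the transport distance gives

$$W(\Gamma,v)\le1+\tanh J\sum_{u\sim v}W(\Gamma-v,u).$$

After the first step of this recursion, each vertex has at most $d-1$ remaining neighbors. Therefore $W(\Gamma,v)\le1+d\tanh J/(1-\lambda)\le2/(1-\lambda)$. $\square$

**Lemma B.2 (Separation).** *For $Q\in\mathcal I$, we have $\kappa(Q)\le C$ if $\lambda<1$, and $\kappa(Q)\le p^C$ if $\lambda=1$.*

**Proof.** We reveal information that removes the dependence, and bound the variance lost in doing so.

A *mark* $\alpha$ consists of an edge $uv$ and signs $(s_u,s_v)$ with $\theta_{uv}s_us_v>0$. Put $I_\alpha=I(X_u=s_u,X_v=s_v)$ and $r_\alpha=2|\theta_{uv}|$. Given $X\sim Q$, run independent Poisson processes with rates $r_\alpha I_\alpha$. Let $\mathcal F_t$ be generated by $X_{S\cap S'}$ and these processes up to time $t\in[0,1]$, and let $Q_t$ be the law of $X$ given $\mathcal F_t$.

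The total rate on edge $uv$ is $|\theta_{uv}|+\theta_{uv}X_uX_v$. By Bayes' rule, $Q_t$ is the Ising law with interactions $(1-t)\theta_{uv}$, conditioned on $X_{S\cap S'}$ and on the endpoints of the marks that have occurred. Hence Lemma B.1 applies to $Q_t$ with

$$D_t=\min\{p,2/(1-\lambda_t)\},\qquad\lambda_t=(d-1)\tanh\{(1-t)J\}.$$

Take $g,g'$ as in (1), and put $V(t)=E\operatorname{Var}_{Q_t}(g)$. The left side of (1) is $V(0)$. At time one the coordinates are conditionally independent and $X_{S\cap S'}$ is fixed. Thus $g$ and $g'$ are conditionally independent, and

$$E(g-g')^2\ge V(1).\tag{B.1}$$

The process $Q_tg$ is a bounded martingale of finite variation. Mark $\alpha$ occurs with intensity $r_\alpha Q_tI_\alpha$ and makes this martingale jump by $\operatorname{Cov}_{Q_t}(g,I_\alpha)/Q_tI_\alpha$. Computing its quadratic variation gives, for almost every $t$,

$$-V'(t)=E\sum_{\alpha:\,Q_tI_\alpha>0}r_\alpha\frac{\operatorname{Cov}_{Q_t}(g,I_\alpha)^2}{Q_tI_\alpha}.$$

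The sum is at most $2J\operatorname{Var}_{Q_t}(g)$ times the largest eigenvalue of the covariance matrix of the variables $I_\alpha/\sqrt{Q_tI_\alpha}$. That matrix is similar to the matrix with entries

$$Q_t(I_{\alpha'}\mid I_\alpha=1)-Q_tI_{\alpha'}.$$

The law $Q_t$ is a mixture over the values of the two endpoints of $\alpha$. By Lemma B.1, it can be coupled with $Q_t(\cdot\mid I_\alpha=1)$ at expected distance at most $2D_t$. Each vertex belongs to at most $2d$ marks. So every absolute row sum, and hence the largest eigenvalue, is at most $4dD_t$.

It follows that $-V'(t)\le8dJD_tV(t)$. Together with (B.1), this gives

$$\kappa(Q)^2\le\exp\Big(8dJ\int_0^1D_t\,dt\Big).$$

If $\lambda<1$, the integral is at most $2/(1-\lambda)$. If $\lambda=1$, then $1-\lambda_t\ge(d-1)Jt/\cosh^2J$, and the integral is at most $C\log p$. $\square$

**Lemma B.3 (Accuracy of the fit).** *Assume (C1), (C3) and (C4), and let $0<\delta\le1/4$. If $\epsilon=\sqrt{\log(p/\delta)/n}$ is below a sufficiently small constant, then with probability at least $1-\delta/2$ the fit in Section 3.1 satisfies*

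$$H(\widehat P_{A,U},P_{A,U})\le CD\sqrt k\,\epsilon\quad\text{whenever }|U|\le2k.$$

**Proof.** Apply Hoeffding's inequality first to the treatments and then within each arm. With the stated probability, the arm proportions and all empirical cells of at most $2d+1$ variables have error at most $C\epsilon$. Since $Q_a\in\mathcal I$, the fitted cells also have error at most $C\epsilon$.

Fix $v$, and consider the table formed by $v$ and its neighbors in the true and fitted graphs. Its cells are bounded below under both laws. Hence the true and fitted versions of the half log odds $\beta_v+\sum_u\theta_{uv}x_u$ differ uniformly by at most $C\epsilon$. Averaging against $1$ and $x_u$ over the cube shows that every coefficient has error at most $C\epsilon$.

Join $Q_a$ to $\widehat Q_a$ by two line segments in the parameters. The first shrinks to zero the edges absent from the fitted graph, and the second moves to the fitted parameters. Both segments stay in $\mathcal I$.

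Along either segment $(Q_t)_{0\le t\le1}$, the marginal mass function of $X_U$ satisfies

$$\partial_t\log Q_{t,U}=Q_t(\Phi\mid X_U)-Q_t\Phi,$$

where $\Phi$ is the change in the exponent along the segment. Flipping one coordinate changes $\Phi$ by at most $C\epsilon$. Reveal the coordinates in $U$ one at a time. By Lemma B.1, each martingale increment of the conditional mean of $\Phi$ is at most $CD\epsilon$ in absolute value.

The displayed score therefore has variance at most $C|U|D^2\epsilon^2$, so the $\ell^2$ norm of $\partial_t\sqrt{Q_{t,U}}$ is at most $CD\sqrt k\,\epsilon$. Integrate along both segments, and add the $O(\epsilon)$ error in $\sqrt{P(A=a)}$. $\square$

## C. Justification of the Weighted CDF

Let $y_1<\dots<y_l$, with $l\ge1$, be the distinct outcomes in arm $a$ of the second subsample. Given $F\in\mathcal B_S$, define $F^*$ to equal $0$ below $y_1$, $F(y_j)$ on $[y_j,y_{j+1})$, and $1$ from $y_l$ onward.

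Every $\widehat F_{S,S'}$ is constant on each of these intervals. On each, $F^*$ equals a value or a limit of $F$ on the same interval. Thus $F^*$ also satisfies (3). Finding a member of $\mathcal B_S$ is therefore a linear feasibility problem in nonnegative weights that sum to one.

## D. Proof of Theorem 3.1

The measures $M$ and $\widehat M$ have mass at most one, and the weights $w_S$ and $\widehat w_S$ integrate to one against them. Since $h\le1$, the triangle inequality gives $\rho(S,S')\ge h$ and $\omega_a(h)\ge h$.

**Part 1: The true set is not refuted.** Let $G_y=P(Y^{(a)}\le y\mid X_{S_0})$. Fix $S'$, and let $f$ be the chosen minimizer for $\{S_0,S'\}$. Put $s=\|f\|_2$ and $\rho=\rho(S_0,S')$. By (C1) and (C2),

$$E\widehat F_{S_0,S'}(y)=\int\widetilde fG_y\,dM,\qquad F^{(a)}(y)=\int G_y\,dP.$$

Since $|\widetilde f|\le s/h$, condition (4) gives $\|\widetilde f\|_{L^2(M)}\le s+(s/h)h=2s$. Factoring the difference of densities as a difference of squares and using Cauchy–Schwarz gives

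$$\Big|\int\widetilde fG_y\,d(M-\widehat M)\Big|\le3hs.$$

Clipping costs $\|f-\widetilde f\|_1\le hs$. Because $G_y$ is a function of $X_{S_0}$ with values in $[0,1]$,

$$\Big|\int fG_y\,d\widehat M-\int G_y\,d\widehat P\Big|\le\|\widehat E_{S_0}f-\widehat w_{S_0}\|_1.$$

Finally, $|\int G_y\,d(\widehat P-P)|\le h$. The bias is therefore at most $5\rho$, uniformly in $y$.

Let $Z=\|\widehat F_{S_0,S'}-E\widehat F_{S_0,S'}\|_\infty$. By right continuity, this is a supremum over rational $y$. Symmetrize, order the observations by outcome, and apply Doob's $L^2$ inequality to the partial sums. This gives $EZ\le8s/\sqrt m\le8hs$.

Apply (A1) with $\sigma=2s$, $B=2s/h$ and $x=mh^2$. Then $Z\le22hs\le22\rho$ with probability at least $1-e^{-mh^2}$. As $|\mathcal S|\le(p+1)^k$, a union bound shows that $F^{(a)}\in\mathcal B_{S_0}$ with the probability stated in the theorem.

**Part 2: Two weights can be combined.** We claim that, with $\kappa=\kappa(\widehat Q_a)$,

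$$\rho(S,S')\le2\kappa\{\rho(S,S)+\rho(S',S')\}.\tag{D.1}$$

We may assume $\kappa<\infty$. Let $u$ and $u'$ attain $\rho(S,S)$ and $\rho(S',S')$. Put $e=\|u-\widehat w_S\|_1$, $e'=\|u'-\widehat w_{S'}\|_1$ and $S^*=S\cap S'$.

Let $\mathcal H$ be the space of square-integrable $g(X_S)$ with $\widehat E_{S^*}g=0$, and define $\mathcal H'$ likewise for $S'$. By (1), for $g\in\mathcal H$ and $g'\in\mathcal H'$,

$$\max(\|g\|_2,\|g'\|_2)\le\kappa\|g+g'\|_2.$$

Hence $\mathcal H+\mathcal H'$ is a closed direct sum. On it, the functional $g+g'\mapsto\langle u,g\rangle+\langle u',g'\rangle$ has norm at most $\kappa(\|u\|_2+\|u'\|_2)$. Its Riesz representer $v\in\mathcal H+\mathcal H'$ satisfies

$$\widehat E_Sv=u-\widehat E_{S^*}u,\qquad\widehat E_{S'}v=u'-\widehat E_{S^*}u'.$$

Set $f=v+\widehat E_{S^*}u$. Then $\|f\|_2\le2\kappa(\|u\|_2+\|u'\|_2)$, and

$$\widehat E_Sf=u,\qquad\widehat E_{S'}f=u'+\widehat E_{S^*}(u-u').$$

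The fitted weights are density ratios of marginals of the same two measures, so $\widehat E_{S^*}\widehat w_S=\widehat w_{S^*}=\widehat E_{S^*}\widehat w_{S'}$. Therefore $\|\widehat E_{S^*}(u-u')\|_1\le e+e'$, and the maximum in (2) is at most $e+2e'$. This proves (D.1).

**Part 3: The cost of the true set.** Let $\mu$ and $\widehat\mu$ be the marginal densities of $M$ and $\widehat M$ on $S_0$. For $f=f(X_{S_0})\in L^2(M)$, put

$$\widehat f=f\,(\mu/\widehat\mu)\,I(\mu\le4\widehat\mu).$$

Then $\|\widehat f\|_2\le2\|f\|_{L^2(M)}$. Where $\mu>4\widehat\mu$ we have $(\sqrt\mu-\sqrt{\widehat\mu})^2\ge\mu/4$, so that set has $M$-measure at most $4h^2$.

The functions $w_{S_0}\mu$ and $\widehat w_{S_0}\widehat\mu$ are the true and fitted densities of $X_{S_0}$, whose $L^1$ distance is at most $2h$. Consequently,

$$\|\widehat f-\widehat w_{S_0}\|_1\le\|f-w_{S_0}\|_{L^1(M)}+2h\|f\|_{L^2(M)}+2h.$$

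Taking the infimum over $f$ gives $\rho(S_0,S_0)\le4\omega_a(h)+2h\le6\omega_a(h)$.

**Part 4: Conclusion.** On the event of Part 1, $\rho(\widehat S,\widehat S)\le\rho(S_0,S_0)$. Both $\widehat F^{(a)}$ and $F^{(a)}$ lie within $30\rho(\widehat S,S_0)$ of the same function $\widehat F_{\widehat S,S_0}$. By Parts 2 and 3,

$$\|\widehat F^{(a)}-F^{(a)}\|_\infty\le60\rho(\widehat S,S_0)\le240\kappa\,\rho(S_0,S_0)\le1440\kappa\,\omega_a(h).\qquad\square$$

## E. Proofs of the Upper Bounds

Each bound is trivial if the prescribed $h$ exceeds one, so we assume $h\le1$. For large $C_0$, this also makes $\epsilon$ in Lemma B.3 small enough.

**Theorems 3.2(i) and 3.3(i).** Take $h=C_0D\sqrt{k\log(p/\delta)/n}$, absorbing $D$ into $C_0$ when $\lambda<1$. Lemma B.3 gives (4) with probability at least $1-\delta/2$. For large $C_0$, we also have $mh^2\ge1$ and $2(p+1)^ke^{-mh^2}\le\delta/2$. Apply Theorem 3.1 in both arms, using $\omega_a(h)\le\sqrt K\,h$ and Lemma B.2. For Theorem 3.3(i), take $\delta=1/4$.

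**Theorem 3.3(iii).** If $S_0$ is known, use it as the only candidate. Parts 1, 3 and 4 of Appendix D give error at most $60\rho(S_0,S_0)\le360\sqrt K\,h$, with no separation constant. Lemma B.3 with $D\le p$ allows $h=Cp\sqrt{k\log p/n}$.

If $S_0$ is unknown, fit $\widehat Q_a\in\mathcal I$ to all tables of at most $2k$ variables. With probability at least $7/8$, the cell errors are at most $C\sqrt{k\log p/n}$. All these cells have probability at least $\zeta^{2k}$, so (4) holds with $h=e^{Ck}\sqrt{\log p/n}$.

The left side of (1) is the minimum of $E_Q(g-\varphi)^2$ over functions $\varphi(X_{S\cap S'})$, and the uniform law has $\kappa=1$. Comparing with the uniform law on $S\cup S'$ gives $\kappa(\widehat Q_a)^2\le\zeta^{-2k}$. Theorem 3.1 now gives the claim.

**Theorem 3.4.** Let $\epsilon=\sqrt{\log(p/\delta)/n}$. Fix a finite subset of the Gaussian class that is an $\epsilon$-net in the entrywise maximum norm on means and covariances. In each arm, choose its member closest to the sample mean and covariance. By Bernstein's inequality, with probability at least $1-\delta/2$ all fitted entries and both arm proportions have error at most $C\epsilon$.

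Write $\Sigma$ and $\Omega$ for the covariance and precision matrices of an arm. The matrix $\widehat\Omega-\Omega=\widehat\Omega(\Sigma-\widehat\Sigma)\Omega$ has entries at most $C\epsilon$ and at most $2d+1$ nonzero entries per row. Its operator norm is therefore at most $C\epsilon$, and so is that of $\widehat\Sigma-\Sigma$.

On any $U$ with $|U|\le2k$, the squared Euclidean error of the mean and the squared Frobenius error of the covariance are thus at most $Ck\epsilon^2$. The Gaussian Kullback–Leibler formula, with $H^2\le\mathrm{KL}$, gives (4) for $h=C_0\sqrt k\,\epsilon$.

For any law in the class, the conditional covariance of $(X_{S\setminus S'},X_{S'\setminus S})$ given $X_{S\cap S'}$ has spectrum in $[1/\Lambda,\Lambda]$. The difference of two unit-variance linear forms, one in each block, therefore has variance at least $2\Lambda^{-2}$. By (A2), the conditional maximal correlation is at most $1-\Lambda^{-2}$, which gives $\kappa\le\Lambda$. Apply Theorem 3.1. $\square$

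## F. Proofs of the Lower Bounds

Both constructions take $P(A=1)=1/2$, and let $Y^{(0)}$ be uniform on $[0,1]$ and independent of everything else. For a function $G$ with values in $[0,1]$, draw $Y^{(1)}$ given $(A,X)$ uniformly from $[1/2,1]$ with probability $G(X)$, and uniformly from $[0,1/2]$ otherwise. If $EG(X)=1/2+\gamma$, then

$$F^{(1)}(y)=y-2\gamma\min(y,1-y),\qquad0\le y\le1.$$

We compare $\gamma=0$ with some $\gamma\in(0,1/4]$. The two CDFs are at distance $\gamma$. The ATEs differ by $\gamma/2$, the DTEs by $2\gamma\min(y,1-y)$, and the QTEs by at least $\gamma\min(q,1-q)$.

If the two sample laws, or mixtures of such laws, are within total variation $1/3$, no test has both error probabilities at most $1/4$. Hence $R_n\ge\gamma/2$, and the corresponding bounds hold for each of the three effects.

### F.1 Proof of Theorem 3.2(ii)

**Part 1: Construction.** Let $Q_1$ be uniform. Under $Q_0$, let the coordinates be independent with mean $\mu=c_0/\sqrt k$. For $|S|\le k$,

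$$E(1/\pi_{1,S})=\tfrac12\{3+(1+\mu^2)^{|S|}\},\qquad E(1/\pi_{0,S})=\tfrac12\{3+(1-\mu^2)^{-|S|}\}.$$

Thus (C3) and (C4) hold if $c_0$ is small.

Let $r=\min(k,\lceil4/\varepsilon\rceil)$, and let $\ell$ be the largest odd integer not exceeding $k/r$. Put $k'=r\ell\ge k/3$ and $N=\lfloor p/k'\rfloor\ge p^\varepsilon/2$. Take $k'$ disjoint blocks of $N$ coordinates, arranged in $r$ groups of $\ell$ blocks.

Form $S$ by choosing one coordinate uniformly from each block, and let $S_i$ be its part in group $i$. Define

$$g_S(x)=\prod_{i=1}^r\operatorname{sign}\Big(\sum_{v\in S_i}x_v\Big),\qquad t=\min\Big\{\frac12,\sqrt{\frac{k'\log N}{8n}}\Big\}.$$

We compare $G\equiv1/2$ with the mixture over $S$ of $G=1/2+tg_S$.

**Part 2: Separation of the effects.** The mean of one sign factor under $Q_0$ vanishes at $\mu=0$. Its derivative in $\mu$ is

$$\ell\binom{\ell-1}{(\ell-1)/2}2^{-(\ell-1)}(1-\mu^2)^{(\ell-1)/2}\ge c\sqrt\ell$$

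for $0\le\mu\le c_0/\sqrt k$. Since $Q_1g_S=0$, we obtain $\gamma=tQ_0g_S/2\ge c_\varepsilon t$, with the same value for every $S$.

**Part 3: Indistinguishability.** Let $S'$ be an independent copy of $S$. Put $j_i=|S_i\cap S_i'|$ and $j=\sum_ij_i$, so that $j$ is binomial with parameters $k'$ and $1/N$.

Each sign factor is symmetric in its arguments, with mean zero and variance one under $Q_1$. If $W_s$ is its Fourier weight at degree $s$, the correlation of the two factors in group $i$ is

$$\sum_{s=1}^{\ell}W_s\binom{j_i}s\Big/\binom\ell s\in[0,j_i/\ell].$$

The arithmetic–geometric mean inequality gives $Q_1(g_Sg_{S'})\le(j/k')^r$.

The likelihood ratio for one observation is $1+2tAg_S(X)\operatorname{sign}(Y-1/2)$. The chi-squared divergence of the mixture therefore satisfies

$$1+\chi^2=E\{1+2t^2Q_1(g_Sg_{S'})\}^n\le E\exp\Big\{\tfrac14k'(j/k')^r\log N\Big\}.$$

If $j\le k'N^{-1/2}$, the exponent is at most $k'N^{-r/2}\log N$. This tends to zero as $p\to\infty$, uniformly in $k$, because either $k'\le\lceil4/\varepsilon\rceil$ or $N^{r/2}\ge c_\varepsilon p^2$.

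Each larger value of $j$ has probability at most $\{ek'/(jN)\}^j\le(eN^{-1/2})^j$, and its exponent is at most $(j/4)\log N$. These values contribute at most $\sum_{j\ge1}(eN^{-1/4})^j\to0$. Hence $\chi^2\to0$ uniformly, and $R_n\ge c_\varepsilon t/2$ for large $p$. $\square$

### F.2 Proof of Theorem 3.3(ii)

Put $t=\tanh J$. Since $(d-1)t>1$, we can fix a positive integer $L$ such that

$$Ld\{(d-1)t-1\}+(d-1)\{(d-2)t-1\}>0.\tag{F.1}$$

**Part 1: A random network.** Let $N$ be odd. Take $2LN$ vertices with $d$ half-edges each, and two sets $B,B'$ of $N$ vertices with $d-1$ half-edges each. A perfect matching $\mathfrak m$ of the half-edges defines a multigraph, which we call the *core*.

Attach one leaf to every vertex of $B$ and of $B'$, and call the two sets of leaves $S$ and $S'$. Give every edge interaction $J$ and every vertex main effect zero. Denote the resulting law by $Q_{\mathfrak m}$.

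Attaching such leaves does not change the law of the core spins $\sigma$, whose weights are $W_{\mathfrak m}(\sigma)=\prod_{uv}(1+t\sigma_u\sigma_v)$. Put $Z_{\mathfrak m}=\sum_\sigma W_{\mathfrak m}(\sigma)$. Given $\sigma$, the leaves are independent, and the leaf at $v$ has mean $t\sigma_v$.

Write $\bar X_S$ and $\bar X_{S'}$ for the two leaf averages. For $\gamma_0>0$, let $\mathcal E$ be the event that they are neither both at least $\gamma_0$ nor both at most $-\gamma_0$. We show that there are constants $\gamma_0,c_1>0$ such that, for large $N$,

$$\frac{\sum_{\mathfrak m}Z_{\mathfrak m}Q_{\mathfrak m}(\mathcal E)}{\sum_{\mathfrak m}Z_{\mathfrak m}}\le e^{-4c_1N}.\tag{F.2}$$

**Part 2: Proof of (F.2).** Let $\xi_1,\xi_2$ be independent standard normal variables, and let $d_v$ be the number of half-edges at $v$. Wick's formula and polar coordinates give

$$\sum_{\mathfrak m}W_{\mathfrak m}(\sigma)=E\prod_v(\xi_1+\sqrt t\,\sigma_v\xi_2)^{d_v}=C_N\int_0^{2\pi}\prod_va_{\sigma_v}(\phi)^{d_v}\,d\phi,\tag{F.3}$$

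where $a_\pm(\phi)=\cos\phi\pm\sqrt t\sin\phi$ and $C_N>0$ does not depend on $\sigma$. Define

$$\psi_j=\tfrac12(|a_+|^j+|a_-|^j),\qquad\Psi=\psi_d^L\psi_{d-1},\qquad\Psi^*=\max_\phi\Psi(\phi).$$

We need three facts.

1. Near zero, $\psi_j(\phi)=1+\tfrac j2\{(j-1)t-1\}\phi^2+O(\phi^4)$. By (F.1), $\Psi^*>1$.
2. If $|a_+|=|a_-|$, the common value is $1$ or $\sqrt t$, so $\Psi\le1$.
3. Some maximizer has $a_+,a_-\ge0$. Indeed, the pairs $(a_+,a_-)$ form the ellipse $(a_++a_-)^2+(a_+-a_-)^2/t=4$. Since $t<1$, taking absolute values does not increase the left side. Scaling back to the ellipse then does not decrease $\Psi$.

Put $C_N'=2^{2(L+1)N}C_N$. Summing (F.3) over $\sigma$ shows that the denominator of (F.2) equals $C_N'\int\widetilde\Psi^{2N}d\phi$, where $\widetilde\Psi$ is defined like $\Psi$ without absolute values. The integrand is nonnegative. By the third fact and continuity, the denominator is at least $C_N'(\Psi^*)^{2N}e^{-o(N)}$.

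Taking absolute values in (F.3), the numerator is at most $C_N'\int\Psi^{2N}P_\phi(\mathcal E)\,d\phi$. Here $P_\phi$ makes the core spins independent, with probabilities proportional to $|a_\pm|^{d_v}$. Under $P_\phi$ the leaves are independent with common mean

$$\mu(\phi)=t\,\frac{|a_+|^{d-1}-|a_-|^{d-1}}{|a_+|^{d-1}+|a_-|^{d-1}}.$$

Fix $\Psi_0\in(1,\Psi^*)$. By the second fact and compactness, there is $\gamma_0>0$ with $|\mu|\ge2\gamma_0$ on $\{\Psi\ge\Psi_0\}$. On that set, Hoeffding's inequality gives $P_\phi(\mathcal E)\le2e^{-N\gamma_0^2/2}$. The numerator is therefore at most

$$2\pi C_N'\big\{\Psi_0^{2N}+2(\Psi^*)^{2N}e^{-N\gamma_0^2/2}\big\},$$

which proves (F.2).

**Part 3: Passing to a simple graph.** Draw $\mathfrak m$ with probability proportional to $Z_{\mathfrak m}$. By (F.2) and Markov's inequality, $Q_{\mathfrak m}(\mathcal E)\le e^{-3c_1N}$ with probability tending to one.

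Put $\epsilon=c_1/J$. Expose a *uniform* matching one pair at a time, and call a pair defective if it creates a loop or repeats an edge. Except in the last $\epsilon N/2$ steps, a defect has conditional probability at most $2d^2/(\epsilon N)$. The probability of more than $\epsilon N$ defects is thus at most

$$2^{O(N)}\{2d^2/(\epsilon N)\}^{\epsilon N/2}\le e^{-cN\log N}$$

for large $N$. The weighted law of $\mathfrak m$ has density at most $e^{O(N)}$ relative to the uniform law, so this event is negligible under it too.

Hence some $\mathfrak m$ has $Q_{\mathfrak m}(\mathcal E)\le e^{-3c_1N}$ and at most $\epsilon N$ defects. Deleting the defective edges multiplies any probability by at most $e^{2J\epsilon N}$. We obtain a simple graph of degree at most $d$ on which $\mathcal E$ has probability at most $e^{-c_1N}$.

**Part 4: The two arms.** Use two copies of this core and a single pair of leaf sets $S,S'$. This takes $(4L+6)N$ vertices. Let $N$ be the largest odd integer not exceeding $k/(4L+6)$, and let all unused covariates be independent fair signs.

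- Under $Q_1$, attach $S$ to $B$ and $S'$ to $B'$, both in the first core.
- Under $Q_0$, attach $S$ to $B$ in the first core and $S'$ to $B'$ in the second. Give each vertex of $S'$ the main effect $\eta/N$.

Here $\eta>0$ is fixed with $\eta\le b$ and $1+e^{2\eta}\le\min(K,3)$. Both laws belong to $\mathcal I$, and the union of their graphs has degree at most $d$.

The law of $X_S$ is the same in both arms. The law of $X_{S'}$ under $Q_0$ is its law under $Q_1$ tilted by $e^{\eta\bar X_{S'}}$, so the likelihood ratio lies in $[e^{-2\eta},e^{2\eta}]$. Both sets therefore satisfy (C3), with propensity scores in $[1/3,2/3]$.

Compare the outcome models

$$G=I(\bar X_S>0)\qquad\text{and}\qquad G'=I(\bar X_{S'}>0).$$

They satisfy (C2) with $S_0=S$ and $S_0=S'$, respectively. Since $N$ is odd and $Q_1$ is invariant under a global sign change, $G$ has $\gamma=0$. For $G'$ and large $N$,

$$\gamma=\frac{Q_1\sinh(\eta|\bar X_{S'}|)}{4\,Q_1\cosh(\eta\bar X_{S'})}\ge\frac{\sinh(\eta\gamma_0)}{8\cosh\eta},$$

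which is a positive constant.

The two samples can be coupled to agree unless a treated subject has $G\ne G'$, which requires the event $\mathcal E$. Their total variation distance is therefore at most $ne^{-c_1N}$. This is at most $1/3$ when $n\le e^{ck}$, for small $c$ and large $k$. $\square$
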